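# THE NUMBER OF UPPER ORDER STATISTICS NEEDED FOR ADAPTIVE ESTIMATION OF A TAIL INDEX

Claude

*Autonomous unpublished manuscript*

In Hall's model with second-order exponent $\alpha$, the optimal kernel estimate of Csörgő, Deheuvels and Mason uses $k_n\asymp n^{2\alpha/(2\alpha+1)}$ upper order statistics. We ask how far a sample must be read, from its largest value down, when $\alpha$ and $k_n$ are unknown. An explicit stopping rule reproduces the optimal estimate asymptotically after reading
$$k_n\{2(1+1/\alpha)\log\log n\}^{1/(2\alpha+1)}(1+o_P(1))$$
values. For smooth tails, and outside parameter sets of vanishing measure, no rule whose error has the right power of $n$ throughout the model can improve this constant.

The savings possible at exceptional values of $\alpha$ are characterized by packing dimension. If accuracy is required in mean square, $\log\log n$ becomes $(\log n)/(2\alpha+1)$ and no $\alpha$ is exceptional.

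*Key words and phrases.* Tail index, kernel estimates, order statistics, stopping rules, lower bounds, packing dimension.

## 1. Introduction and results.

Consider a sample of $n$ positive observations with distribution $F$, quantile function $Q$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. In the model of Hall (1982),

**(F1)** $\quad Q(1-s)=D_1s^{-1/a}\{1+D_2s^\alpha(1+o(1))\}$ as $s\to0$, where $a,\alpha,D_1>0$ and $D_2\ne0$.

We put $A(s)=-a\alpha D_2s^\alpha$ and $r=r(\alpha)=2\alpha/(2\alpha+1)$.

Let $Z_j=j(\log^+X_{n-j+1,n}-\log^+X_{n-j,n})$. The estimate of $1/a$ due to Hill (1975) is $H(k)=k^{-1}\sum_{j\le k}Z_j$. We extend it to real $k>0$ by interpolating $kH(k)$ linearly.

Csörgő, Deheuvels and Mason (1985), cited below as CDM, replaced Hill's equal weights by a nonnegative nonincreasing kernel, and found two extremal kernels. By their Theorem 4, Hill's kernel reaches a prescribed variance with the fewest order statistics. By their Theorem 5, the asymptotic mean square error is minimized, up to rescaling, by
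$$K_\alpha(v)=(1+1/\alpha)(1-v^\alpha)^+ .$$
Averaging the kernel over cells, we write the corresponding estimate as
$$\hat\gamma(k,\beta)=\sum_jZ_j\int_{(j-1)/k}^{j/k}K_\beta(v)\,dv=(\beta+1)\int_0^1v^\beta H(kv)\,dv. \tag{1}$$
For $\beta=\alpha$ its asymptotic mean square error is
$$a^{-2}\Big\{\frac{2\alpha+2}{(2\alpha+1)k}+\frac{A^2(k/n)}{(2\alpha+1)^2}\Big\}.$$
(The criterion in CDM omits $a^{-2}$ from the variance. This affects the bandwidth but not the kernel.) The minimum is $(1+1/\alpha)/(a^2k_n)$, where $k_n\asymp n^r$ solves
$$k_nA^2(k_n/n)=(\alpha+1)(2\alpha+1)/\alpha .$$

Neither $\alpha$ nor $k_n$ is known, and CDM suggest estimating them. The count in their Theorem 4 should then include the order statistics spent on this tuning. In a life test, for instance, the reciprocal failure times arrive in decreasing order, and each further order statistic costs a destroyed item.

We therefore define a *rule* to be a sequence $(N_n,T_n)$, where $N_n$ is a stopping time for
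$$\mathcal F_k=\sigma(X_{n,n},\dots,X_{n-k,n}),\qquad 0\le k<n,$$
and $T_n$ is any $\mathcal F_{N_n}$-measurable estimate of $1/a$. We call $N_n$ its *depth*.

Data-driven choices of $k$ for Hill's estimate go back to Hall and Welsh (1985). The closest work to ours is that of Drees and Kaufmann (1998). They stop when the fluctuations of Hill's estimates cross a level of larger order than $(\log\log n)^{1/2}$, and then extrapolate back to the optimal $k$. We borrow this plan, and the order of magnitude in Theorem 2 is nearly contained in their paper. We also borrow from Danielsson, de Haan, Peng and de Vries (2001) the idea of reading $\alpha$ from $\log k/\log n$. The diagnostic of Guillou and Hall (2001) uses the case $\beta=1$ of our contrast (3).

The lower bounds of Hall and Welsh (1984), Drees (2001), Carpentier and Kim (2015) and Boucheron and Thomas (2015) concern accuracy, uniformly over a class. The last two show that uniform adaptation costs a power of $\log\log n$ in accuracy. At a fixed $F$ satisfying (F1) there is no such loss, and we know of no earlier lower bound on depth. Our lower bounds are related to that of Farrell (1964) for sequential tests and, in mean square, to those of Lepskii (1990) and Brown and Low (1996). Blanchard, Hoffmann and Reiß (2018) study the limits of early stopping in a Gaussian sequence model.

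A heuristic explains the answer. The $aZ_j$ resemble independent exponential variables with means $1+A(j/n)$. The Kullback–Leibler distance from the first $k$ of them to the nearest sequence with constant mean is about
$$I_n(k)=\frac{\alpha^2\,kA^2(k/n)}{2(\alpha+1)^2(2\alpha+1)} .$$
Let $m_n$ be the inverse function of $I_n$. Under (F1),
$$m_n(x)=k_n\{2(1+1/\alpha)x\}^{1/(2\alpha+1)}. \tag{2}$$
A rule which stops near $m_n(x)$ under $F$ also stops there under a Pareto law, wrongly, with probability at least about $e^{-x}$. Such a mistake is possible on about $\log n$ scales, which suggests $x=\log\log n$.

Three questions arise:

1. Does this bound hold for all rules?
2. Can it be reached with no loss of accuracy?
3. For which sets of exponents $\alpha$ can it be beaten?

We need two more conditions on $F$.

**(F2)** For small $s$, $Q(1-s)$ is continuously differentiable and $e(s):=-as\frac{d}{ds}\log Q(1-s)-1\sim A(s)$.

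**(F3)** $Q(1-s)=D_1s^{-1/a}\{1-(a\alpha)^{-1}A(s)(1+o(1))\}$, where $A$ is any function, nonzero and continuously differentiable for small $s>0$, such that $sA'(s)/A(s)\to\alpha>0$.

Condition (F3) is second-order regular variation, and it contains (F1). Under (F3) we define $k_n$, $I_n$ and $m_n=I_n^{-1}$ from $A$ as above. The conditions on a rule are as follows.

**(R1)** $n^{r/2-\varepsilon}(T_n-1/a)\to_P0$ for all $\varepsilon>0$ and all $F$ satisfying (F1–2).

**(R2)** $T_n-\hat\gamma(k_n,\alpha)=o_P(k_n^{-1/2})$ for all $F$ satisfying (F1).

**(R3)** $E(T_n-1/a)^2\le n^{-r+o(1)}$ for each $F$ satisfying (F1–2).

Thus (R2) asks for the performance of the optimal CDM estimate, while the weaker (R1) allows any logarithmic loss.

As is usual when superefficiency is possible, the lower bounds hold in measure with respect to $(a,D_1)$. A *shape* is a distribution $G$ satisfying (F2–3) with $a=D_1=1$. It is a *Hall shape* if (F1) holds. For $\vartheta=(\mu,\gamma)\in\mathbb R\times(0,\infty)$, let $G_\vartheta$ be the law of $e^\mu X^\gamma$ when $X$ has law $G$. It has $a=1/\gamma$, $D_1=e^\mu$ and the same function $A$ as $G$. Put
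$$\bar P_G=\int P_{G_\vartheta}\,\nu(d\vartheta),$$
where $\nu$ is the probability measure with density proportional to $(1+|\vartheta|^2)^{-2}$. A probability tends to zero under $\bar P_G$ exactly when it tends to zero under $P_{G_\vartheta}$ in Lebesgue measure on bounded sets of $\vartheta$.

**THEOREM 1.** *Let a rule satisfy* (R1).

(i) *For every Hall shape $G$, $N_n/k_n\to\infty$ in $\bar P_G$-probability.*

(ii) *Let $G^\alpha$ be a Hall shape with exponent $\alpha$, depending measurably on $\alpha$. Then, for $0<t<1$ and $0<\alpha_1<\alpha_2<\infty$,*
$$\int_{\alpha_1}^{\alpha_2}\bar P_{G^\alpha}\big(N_n\le m_n(t\log\log n)\big)\,d\alpha\to0 .$$

The bound is attained by comparing the two extremal kernels of CDM. Write $L=\log n$, $\ell=\log\log n$ and $q_n=\exp(L^{1/2})$. For $q_n\le k\le n/q_n$ put
$$\beta_k=\frac{\log k}{2\log(n/k)},\qquad W_k=\frac{(2\beta_k+1)k}{2}\Big(1-\frac{\hat\gamma(k,\beta_k)}{H(k)}\Big)^2, \tag{3}$$
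with $W_k=0$ if $H(k)=0$. Let $\mathcal K_n$ be the grid of integers $\lfloor e^{i/\ell}\rfloor$, $i\ge1$, in this range.

Given a boundary $h=h_n$ on $\mathcal K_n$, stop at the first $N\in\mathcal K_n$ with $W_N\ge h(N)$, or at $\max\mathcal K_n$ if there is none. Let $W^*$ be the point of $[1,L^2]$ nearest to $W_N$, and set
$$\hat\alpha=\beta_N,\qquad \hat k=N\{2(1+1/\hat\alpha)W^*\}^{-1/(2\hat\alpha+1)},\qquad T_n=\hat\gamma(\hat k,\hat\alpha). \tag{4}$$

**THEOREM 2.** *With $h=\ell+\ell^{1/2}$, the rule* (4) *satisfies* (R2). *For every $F$ satisfying* (F1), *$N_n/m_n(\log\log n)\to1$ in mean.*

Theorem 1 leaves room for savings at exceptional exponents. These can be described completely. The packing dimension $\dim_PS$ is the infimum of the numbers $t$ such that $S$ is covered by countably many bounded sets of upper box dimension at most $t$ (Falconer, 2003, Chapter 3).

**THEOREM 3.** *For a function $d:(0,\infty)\to[0,1]$, consider the property*
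$$P_F\big(N_n\le m_n((d(\alpha)+\varepsilon)\log\log n)\big)\to1\quad\text{for all }\varepsilon>0. \tag{5}$$
*The following are equivalent.*

(i) *Some rule satisfying* (R1) *has property* (5) *for all $F$ satisfying* (F1–2).

(ii) *Some rule satisfying* (R2) *has property* (5) *for all $F$ satisfying* (F1).

(iii) $\dim_P\{\alpha:d(\alpha)\le t\}\le t$ *for all* $0\le t\le1$.

Control of the actual mean square error requires a greater depth.

**THEOREM 4.** (i) *If a rule satisfies* (R3), *then for every Hall shape $G$ and $0<t<1/(2\alpha+1)$,*
$$\bar P_G\big(N_n\le m_n(t\log n)\big)\to0 .$$

(ii) *With $h(k)=\log(n/k)$, the rule* (4) *satisfies* (R2). *For every $F$ satisfying* (F1),
$$E(T_n-1/a)^2\sim\frac{1+1/\alpha}{a^2k_n},\qquad \frac{N_n}{m_n((\log n)/(2\alpha+1))}\to1\ \text{ in mean}.$$

In the larger model (F3) the depth $m_n(\log\log n)$ still suffices for the rate $k_n^{-1/2}$. There, knowing $\alpha$ does not help in the worst case.

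**THEOREM 5.** (i) *There is a rule such that $T_n-1/a=O_P(k_n^{-1/2})$ and $N_n/m_n(\log\log n)\to_P1$ for every $F$ satisfying* (F3).

(ii) *Fix $\alpha$. Suppose that a rule has $T_n-1/a=O_P(k_n^{-1/2})$ for every $F$ satisfying* (F2–3) *with this $\alpha$. Then, for some such $F$ and all $0<t<1$,*
$$\liminf_{n\to\infty}P_F\big(N_n\le m_n(t\log\log n)\big)=0 .$$

**REMARK 1.** The lower bounds place no restriction on the form of $T_n$. They cover signed kernels and bias corrections. A rule which violates Theorem 1(ii) loses a power of $n$ in accuracy somewhere in the model.

**REMARK 2.** If $N_n$ is invariant under the maps $X\mapsto e^\mu X^\gamma$, then $\bar P_G$ may be replaced by $P_{G_\vartheta}$, for every $\vartheta$, in Theorems 1 and 4(i).

**REMARK 3.** All statements are asymptotic. The grid and the boundaries were chosen to simplify the proofs, and have not been tuned for finite samples.

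**EXAMPLES.** (a) Reciprocals of Weibull lifetimes have Fréchet laws, for which $A(s)=s/2$ and $k_n=(24n^2)^{1/3}$. The rule of Theorem 2 ends the life test after about $(96n^2\log\log n)^{1/3}$ failures. The sharp depth in Theorem 4 is $(32n^2\log n)^{1/3}$.

(b) The *Burr shapes* $Q(1-s)=(s^{-\alpha}-1)^{1/\alpha}$ have $A(s)=s^\alpha$. Our proofs use (R1) and (R3) only at the laws $G_\vartheta$ generated by these shapes. Theorems 1 and 4(i) therefore hold even for rules designed for this three-parameter family.

(c) By Theorem 3, a single rule can achieve $d=0$ at all rational $\alpha$, $d=\log2/\log3$ at the irrational points of the Cantor set, and $d=1$ elsewhere. For every achievable $d$, the set $\{d<1\}$ is Lebesgue null and of first category.

## 2. Proof of the theorems.

Section 2.1 compares the upper order statistics of two distributions, and Section 2.2 deduces the lower bounds in Hall's model. Sections 2.3 and 2.4 treat the stopping time and the estimate in (4). Theorems 3 and 5 are proved in Sections 2.5 and 2.6.

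Throughout, $n$ is large and $C$ denotes a constant which may depend on the distributions involved. We often drop the index from $N_n$ and $T_n$. Integrating $A'/A$ in (F3) gives
$$\sup_{0<v\le2}\big|A(sv)/A(s)-v^\alpha\big|\to0\quad\text{as }s\to0. \tag{6}$$
We also have
$$\frac{d\log I_n(k)}{d\log k}\to2\alpha+1\ \text{ as }k/n\to0,\qquad I_n(k_n)=\frac{\alpha}{2\alpha+2},\qquad \log k_n\sim rL. \tag{7}$$

### 2.1 *Preliminaries: a change of measure.*

Let $G^0$ be the Pareto law with $Q(1-s)=1/s$, for which $e\equiv0$. Let each of $G$ and $\tilde G$ be a shape or $G^0$, with functions $Q,e$ and $\tilde Q,\tilde e$.

Take integers $m\to\infty$ with $m/n\to0$, put $s=(m+m^{2/3})/n$, and let $\kappa=\kappa_n$ satisfy $\kappa\log s\to0$. Define
$$M_n\vartheta=\big(\mu+\gamma\{\log Q(1-s)-(1+\kappa)\log\tilde Q(1-s)\},\ \gamma(1+\kappa)\big).$$
Then $G_\vartheta$ and $\tilde G_{M_n\vartheta}$ have the same $(1-s)$-quantile, say $x^*$.

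Both $\log Q(1-s)$ and $\log\tilde Q(1-s)$ equal $-\log s+o(1)$. Hence the $M_n$ are linear bijections of the half-plane which tend to the identity. By the form of $\nu$, uniformly over measurable $g\ge0$,
$$\int g(M_n\vartheta)\,\nu(d\vartheta)=(1+o(1))\int g\,d\nu . \tag{8}$$
Write $P=P_{G_\vartheta}$ and $\tilde P=P_{\tilde G_{M_n\vartheta}}$, and put $\chi=|\kappa|+\sup_{u\le s}(|e(u)|+|\tilde e(u)|)$.

**LEMMA 1.** *The following hold uniformly in $\vartheta$ and in $S\in\mathcal F_m$.*

(i) *If $m\chi^2\to0$, then $P(S)-\tilde P(S)\to0$.*

(ii) *Suppose that $G$ is a shape, $\tilde e=o(A)$, $\kappa\sim A(s)/(\alpha+1)$ and $I_n(m)\to\infty$. Then, for every $\varepsilon>0$,*
$$P(S)\le e^{(1+\varepsilon)I_n(m)}\tilde P(S)+o(1).$$

**PROOF.** Let $\mathcal E$ be the $\sigma$-field generated by the $X_i\vee x^*$. Under both laws the number of observations above $x^*$ is binomial $(n,s)$. So $\{X_{n-m,n}>x^*\}$ has probability tending to one, and its intersection with $S$ belongs to $\mathcal E$. It suffices to compare the laws on $\mathcal E$.

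For $0<u\le s$, let $\tau(u)$ be the $\tilde P$-probability that $X_1$ exceeds the $(1-u)$-quantile of $G_\vartheta$. Then $\tau(0+)=0$ and $\tau(s)=s$. By (F2), at $u=sv$,
$$\frac{u\tau'(u)}{\tau(u)}=\frac{1+e(u)}{(1+\kappa)\{1+\tilde e(\tau(u))\}}=:1+\Delta(v).$$
Consequently
$$l(v):=\log\tau'(sv)=\log(1+\Delta(v))-\int_v^1\Delta(w)\frac{dw}w .$$
We have $|l(v)|\le C\chi(1+\log(1/v))$ and $\int_0^1e^l\,dv=1$.

Let $\Lambda=\log(d\tilde P/dP)$ on $\mathcal E$. Under $P$ it is distributed as $\sum_{i\le n}l(V_i/s)1\{V_i<s\}$, with independent uniform $V_i$. This law does not depend on $\vartheta$, and
$$-E\Lambda=ns\int_0^1(e^l-1-l)\,dv=ns\Big\{\frac12\int_0^1l^2\,dv+O(\chi^3)\Big\},\qquad \operatorname{Var}\Lambda\le ns\int_0^1l^2\,dv .$$
Part (i) now follows from Pinsker's inequality.

In case (ii), $\chi=O(|A(s)|)$. By (6), $\Delta/A(s)$ converges uniformly to $\phi(v)=v^\alpha-1/(\alpha+1)$. So $l/A(s)\to\phi-\Phi$ in $L^2(0,1)$, where $\Phi(v)=\int_v^1\phi(w)\,dw/w$. Integration by parts gives $\int\Phi^2=2\int\phi\Phi$, whence
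$$\int_0^1(\phi-\Phi)^2\,dv=\int_0^1\phi^2\,dv=\frac{\alpha^2}{(\alpha+1)^2(2\alpha+1)} .$$
Thus $-E\Lambda\sim I_n(m)$ and $\operatorname{Var}\Lambda=O(I_n(m))$. Chebyshev's inequality gives $P(\Lambda<-(1+\varepsilon)I_n(m))\to0$, which proves (ii). ∎

**LEMMA 2.** *Let $G$ be a shape. Suppose that $m\to\infty$, $m/n\to0$, $I_n(m)\to0$, and that $\delta=\delta_n>0$ satisfies $m\delta^2\to0$ and $\delta L\to0$. If $P_{G_\vartheta}(|T/\gamma-1|>\delta)\to0$ for every $\vartheta$, then $\bar P_G(N\le m)\to0$.*

**PROOF.** Put $p_n(\vartheta)=P_{G_\vartheta}(N\le m,\ |T/\gamma-1|\le\delta)$ and fix an integer $J$. The events
$$\Big\{N\le m,\ \Big|\frac{T}{\gamma(1+3j\delta)}-1\Big|\le\delta\Big\},\qquad1\le j\le J,$$
belong to $\mathcal F_m$ and are disjoint for large $n$. Apply Lemma 1(i) with $\tilde G=G$ and $\kappa=3j\delta$, and call the corresponding maps $M_{n,j}$. Uniformly in $\vartheta$,
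$$\sum_{j\le J}p_n(M_{n,j}\vartheta)\le1+o(1).$$
By (8), $\limsup\int p_n\,d\nu\le1/J$. Since $J$ is arbitrary, $\int p_n\,d\nu\to0$. The hypothesis on $T$ and dominated convergence finish the proof. ∎

### 2.2 *The lower bounds.*

Let $\pi_n$ be the law of $\log^+N$ under $\bar P_{G^0}$. It depends on the rule alone.

**LEMMA 3.** *Let $G$ be a shape with $\bar P_G(N\le k_n/L)\to0$. If $x_n\to\infty$ and $x_n\le\ell$, then for every $\varepsilon>0$,*
$$\bar P_G(N\le m_n(x_n))\le2e^{(1+\varepsilon)x_n}\,\pi_n\big([\log k_n-\ell,\log k_n+\ell]\big)+o(1).$$

**PROOF.** Put $m=\lfloor m_n(x_n)\rfloor$. By (7), $m\le k_nL$. Apply Lemma 1(ii) with $\tilde G=G^0$ and $S=\{k_n/L<N\le m\}$. Then integrate over $\vartheta$ and use (8). ∎

**LEMMA 4.** *Under* (R1), *$\bar P_{G^0}(N\le n^\rho)\to0$ for every $0<\rho<1$, and $\bar P_G(N\le k_n/L)\to0$ for every shape $G$.*

**PROOF.** Choose a Burr shape $\tilde G$ with exponent $\tilde\alpha$, and a number $\rho'$, such that $\rho<\rho'<r(\tilde\alpha)$. Lemma 2, with $m=\lfloor n^\rho\rfloor$ and $\delta=n^{-\rho'/2}$, gives $\bar P_{\tilde G}(N\le n^\rho)\to0$. Lemma 1(i) with $\kappa=0$, together with (8), transfers this to $G^0$.

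In particular $\bar P_{G^0}(N\le k_n/L)\to0$, where $k_n$ is that of $G$. Since $I_n(k_n/L)\to0$, the same transfer leads from $G^0$ to $G$. ∎

For a Hall shape, $\log k_n=rL+O(1)$. Put $J_n(r)=[rL-2\ell,rL+2\ell]$. Under (R1), Lemmas 3 and 4 give
$$\bar P_G(N\le m_n(x_n))\le2e^{(1+\varepsilon)x_n}\pi_n(J_n(r))+o(1). \tag{9}$$

**PROOF OF THEOREM 1.** By Lemma 4, $\pi_n(J_n(r))\to0$. So the right side of (9) tends to zero if $x_n\to\infty$ slowly enough. In view of (2), this proves (i).

For (ii), take $x_n=t\ell$ and choose $\varepsilon$ with $(1+\varepsilon)t<1$. Let $p_n(\alpha)$ be the integrand. By (9),
$$\big\{p_n(\alpha)-2L^{(1+\varepsilon)t}\pi_n(J_n(r(\alpha)))\big\}^+\to0$$
pointwise and boundedly, so its integral tends to zero. By Fubini's theorem, $\int_0^1\pi_n(J_n(r))\,dr\le4\ell/L$. Since $d\alpha/dr$ is bounded on the range considered,
$$\int_{\alpha_1}^{\alpha_2}p_n(\alpha)\,d\alpha\le C\ell L^{(1+\varepsilon)t-1}+o(1)\to0 .\qquad∎$$

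**PROOF OF THEOREM 4(i).** Since $t<1-r$, there are $\varepsilon>0$ and $\rho$ with $r+(1+\varepsilon)t<\rho<1$. Take a Burr shape $\tilde G$ with $r(\tilde\alpha)>\rho$, and let
$$\Theta_n=\{\vartheta:E_{\tilde G_\vartheta}(T/\gamma-1)^2\le n^{-\rho}\}.$$
By (R3), $\nu(\Theta_n)\to1$.

Put $m=\lfloor m_n(tL)\rfloor=n^{r+o(1)}$, $\delta=m^{-1/2}$ and $\kappa^\pm=A(s)/(\alpha+1)\pm2\delta$. Since $I_n(m)\to\infty$, we have $\delta=o(|A(s)|)$. So Lemma 1(ii) applies to both $\kappa^\pm$, with maps $M_n^\pm$. The two events
$$S^\pm=\Big\{N\le m,\ \Big|\frac T{\gamma(1+\kappa^\pm)}-1\Big|>\delta\Big\}$$
belong to $\mathcal F_m$ and cover $\{N\le m\}$.

Suppose that both $M_n^\pm\vartheta$ lie in $\Theta_n$. Markov's inequality bounds the probability of $S^\pm$ under $\tilde G_{M_n^\pm\vartheta}$ by $mn^{-\rho}$. Therefore, uniformly in such $\vartheta$,
$$P_{G_\vartheta}(N\le m)\le2n^{(1+\varepsilon)t}mn^{-\rho}+o(1)\to0 .$$
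By (8), the remaining $\vartheta$ have $\nu$-measure tending to zero. ∎

### 2.3 *The stopping time.*

In this section $F$ need only satisfy (F3). Write $X_{n-j+1,n}=Q(1-U_j)$, where $U_1<\dots<U_n$ are uniform order statistics. By Rényi's representation, the variables $\omega_j=j\log(U_{j+1}/U_j)$, $j<n$, are independent and standard exponential.

Let $x\xi(x)$ be the linear interpolation of the partial sums of the $\omega_j-1$. Then $E\xi^2(x)\le1/x$. Define $B$ by
$$aH(x)=1+\xi(x)+B(x).$$
For integers $k\in[q_n,n/q_n]$ and $\beta=\beta_k$, put
$$\eta_k=\Big\{\frac{(2\beta+1)k}2\Big\}^{1/2}\Big\{\xi(k)-(\beta+1)\int_0^1v^\beta\xi(kv)\,dv\Big\}.$$
Define $\zeta_k$ in the same way with $B$ in place of $\xi$. When $H(k)>0$,
$$W_k^{1/2}=|\eta_k+\zeta_k|/(aH(k)). \tag{10}$$

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Section 2.4): for real weights $w_j$ and $x>0$,
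$$P\Big(\Big|\sum w_j(\omega_j-1)\Big|>\Big(2x\sum w_j^2\Big)^{1/2}+x\max|w_j|\Big)\le2e^{-x}.$$
On $(0,1)$ we have $\int(1-K_\beta)^2=1/(2\beta+1)$ and $|1-K_\beta|\le1\vee\beta^{-1}$. Also $\frac12L^{-1/2}\le\beta_k\le\frac12L^{1/2}$. By (1), the weights of $\eta_k$ therefore satisfy $\sum w_j^2\le\frac12$ and $\max|w_j|\le3(L/k)^{1/2}$. Since $q_n$ exceeds every power of $L$,
$$P\big(|\eta_k|>x^{1/2}+1/L\big)\le2e^{-x},\qquad0<x\le L^2. \tag{11}$$

Let $\Omega_n$ be the event that

- $|nU_j/j-1|\le1/L$ for all $j\ge q_n^{1/2}$;
- $|\xi(x)|\le3L^2x^{-1/2}$ for $0<x\le n-1$;
- $|\eta_k|\le2L$ for all integers $k\in[q_n,n/q_n]$.

By Chernoff's binomial bound, the first condition fails at $j$ with probability at most $2\exp\{-j/(CL^2)\}$. For the second, apply Bernstein's inequality at the integers with exponent $L^2$ and interpolate. For the third use (11). Union bounds give
$$P(\Omega_n^c)=O(n^{-p})\quad\text{for every }p. \tag{12}$$
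All $o$ and $O$ terms below have nonrandom bounds on the events stated.

**LEMMA 5.** *On $\Omega_n$, uniformly in $q_n\le k\le n/q_n$ and $0<v\le1$,*
$$B(kv)=A(k/n)\{v^\alpha/(\alpha+1)+o(1)\}.$$

**PROOF.** Put $R(u)=a\log\{u^{1/a}Q(1-u)/D_1\}$, so that $R(u)\sim-A(u)/\alpha$. On $\Omega_n$ the order statistics involved exceed one. Hence
$$B(j)=j^{-1}\sum_{i\le j}R(U_i)-R(U_{j+1}),\qquad1\le j\le k+1 .$$
Uniformly in $i\le k+2$ we have $nU_i/k=i/k+o(1)$; for $i<q_n^{1/2}$ both quantities tend to zero. By (6),
$$R(U_i)=-\alpha^{-1}A(k/n)\{(i/k)^\alpha+o(1)\}.$$
Summing proves the assertion at integer arguments. Between consecutive integers $B$ is a convex combination of its values there, and on $(0,1]$ it equals $B(1)$. ∎

Call $k$ *early* if $I_n(k)<L^{-3}$, and *central* if $L^{-3}\le I_n(k)\le L^3$. By (7), a central $k$ satisfies $|\log(k/k_n)|\le3\ell$. So there are $O(\ell^2)$ central grid points, and $\beta_k\to\alpha$ uniformly over central $k$. For early $k$, $\beta_k\le\alpha+o(1)$.

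On $\Omega_n$, Lemma 5 gives $aH(k)=1+O(L^{-2})$ and
$$\zeta_k=\Big\{\frac{(2\beta_k+1)k}2\Big\}^{1/2}A(k/n)\Big\{\frac{\alpha}{(\alpha+1)(\alpha+\beta_k+1)}+o(1)\Big\}.$$
It follows that, on $\Omega_n$,
$$|\zeta_k|\le1/L\ \text{ for early }k,\qquad\zeta_k^2=(1+o(1))I_n(k)\ \text{ for central }k. \tag{13}$$
The second relation is the reason why the contrast (3) attains the constant in Lemma 1.

We consider boundaries such that
$$\ell^{1/2}\le h(k)\le L,\qquad\sum_{k\in\mathcal K_n}e^{-h(k)}\to0. \tag{14}$$
Since $\#\mathcal K_n\le\ell L$, the boundaries of Theorems 2 and 4 qualify. Let $h_0=\min h$, and let $h^-$ and $h^+$ be the minimum and maximum of $h$ over the central grid points.

Let $\Omega_n'$ be the event that $|\eta_k|\le2h_0^{1/4}$ at all central grid points. By (11),
$$1-P(\Omega_n')\le C\ell^2\exp(-h_0^{1/2})\to0. \tag{15}$$
Put $\Gamma_n=\Omega_n\cap\Omega_n'\cap\{N\text{ is central}\}$.

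**LEMMA 6.** *Assume* (F3) *and* (14).

(i) *On $\Omega_n$, $N$ is early or central. For early $k\in\mathcal K_n$, $P(\Omega_n,N=k)\le3e^{-h(k)}$. Hence $P(\Gamma_n)\to1$.*

(ii) *On $\Gamma_n$, $W_N=(1+o(1))I_n(N)$ and $(1-o(1))h^-\le I_n(N)\le(1+o(1))h^+$.*

(iii) *The variables $N/m_n(h^+)$ are uniformly integrable.*

**PROOF.** (i) At the last central grid point, $I_n(k)\sim L^3$ and $|\eta_k|\le2L$ on $\Omega_n$. By (10) and (13), $W_k>L$ there, so the rule has stopped.

If it stops at an early $k$, then on $\Omega_n$ we have $|\eta_k|>h(k)^{1/2}-2/L$. By (11), this has probability at most
$$2\exp\{-(h(k)^{1/2}-3/L)^2\}\le3e^{-h(k)}.$$
Now (12), (14) and (15) give $P(\Gamma_n)\to1$.

(ii) On $\Gamma_n$, at all central grid points,
$$W_k^{1/2}=(1+o(1))I_n(k)^{1/2}+O(h_0^{1/4}).$$
As $W_N\ge h(N)\ge h_0\to\infty$, we obtain $W_N\sim I_n(N)$ and the lower bound. The grid point $k$ preceding $N$ has $I_n(k)\sim I_n(N)$, so it is central. It satisfies $W_k<h^+$, which gives the upper bound.

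(iii) Suppose that $\Omega_n$ occurs and $N>2m_n(9h^+)$. The preceding grid point $k$ is then central, with $I_n(k)\ge9h^+$ and $W_k<h^+$. This forces $|\eta_k|>\frac12I_n(k)^{1/2}+1/L$. Also $N\le Ck_nI_n(k)$ by (7). Hence, by (11) and (12),
$$E\big[N;\,N>2m_n(9h^+)\big]\le C\ell^2k_n\max_{9\sqrt\ell\le x\le L^3}xe^{-\min(x/4,L^2)}+nP(\Omega_n^c)=o(k_n).$$
Since $k_n\le m_n(h^+)$ and $m_n(9h^+)\le9m_n(h^+)$, the assertion follows. ∎

### 2.4 *The estimate.*

We return to (F1). By (1) and Lemma 5, on $\Omega_n$,
$$k_n^{1/2}\{a\hat\gamma(k_n,\alpha)-1\}=Y_n\pm\Big\{\frac{\alpha+1}{\alpha(2\alpha+1)}\Big\}^{1/2}+o(1), \tag{16}$$
where the sign is that of $A$. Here $Y_n=\sum w_j(\omega_j-1)$, with $\max|w_j|\to0$ and $\sum w_j^2\to(2\alpha+2)/(2\alpha+1)$. Thus $Y_n$ is centred and has bounded fourth moments. In particular, (R2) implies (R1).

**LEMMA 7.** *Under* (F1) *and* (14), *$k_nE[\{T-\hat\gamma(k_n,\alpha)\}^2;\Gamma_n]\to0$. Hence the rule* (4) *satisfies* (R2).

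**PROOF.** On $\Gamma_n$, $\log N=rL+O(\ell)$, so $\hat\alpha=\alpha+O(\ell/L)$. By Lemma 6(ii), $W^*=W_N\sim I_n(N)$, and $(\hat\alpha-\alpha)\log W^*\to0$. Comparing (4) with (2), we get $\hat k/k_n\to1$.

By (1), $\hat\gamma(k,\beta)=\int g_{k/k_n,\beta}(v)H(k_nv)\,dv$, where
$$g_{t,\beta}(v)=(\beta+1)t^{-\beta-1}v^\beta1\{0<v<t\}$$
is a probability density. On $\Gamma_n$ we have $|g_{\hat k/k_n,\hat\alpha}-g_{1,\alpha}|\le\varepsilon_n$, for nonrandom and uniformly bounded functions $\varepsilon_n$ which vanish outside $(0,2)$ and tend to zero almost everywhere. Therefore, on $\Gamma_n$,
$$a|T-\hat\gamma(k_n,\alpha)|\le\int_0^2\varepsilon_n(v)\{|\xi(k_nv)|+|B(k_nv)|\}\,dv .$$
Here $|B(k_nv)|\le Ck_n^{-1/2}$ by Lemma 5. By Minkowski's inequality, the $L^2$ norm on $\Gamma_n$ is at most
$$k_n^{-1/2}\int_0^2\varepsilon_n(v)(v^{-1/2}+C)\,dv=o(k_n^{-1/2}).\qquad∎$$

**PROOF OF THEOREM 2.** Here $h^-=h^+\sim\ell$. Apply Lemmas 6 and 7. ∎

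**PROOF OF THEOREM 4(ii).** Now $h^\pm\sim(1-r)L=L/(2\alpha+1)$. Lemmas 6 and 7 give (R2) and the assertion about $N$. By Lemma 7 and (16),
$$k_nE[(aT-1)^2;\Gamma_n]\to\frac{2\alpha+2}{2\alpha+1}+\frac{\alpha+1}{\alpha(2\alpha+1)}=1+\frac1\alpha .$$
It remains to show that $\Gamma_n^c$ contributes $o(1/k_n)$.

We always have $N/L^3\le\hat k\le N$, and $I_n(N)\le L^3$ on $\Omega_n$. By (1) and Lemma 5, on $\Omega_n$,
$$|aT-1|\le6L^2\hat k^{-1/2}+C|A(N/n)|\le CL^4N^{-1/2}.$$
Since $e^{-h(k)}=k/n$, Lemma 6(i) bounds the contribution of early stops on $\Omega_n$ by $CL^{10}/n$. Since $h_0\ge L^{1/2}$, (15) bounds that of central stops on $\Omega_n\setminus\Omega_n'$ by
$$CL^{11}k_n^{-1}\ell^2\exp(-L^{1/4}).$$
Both bounds are $o(1/k_n)$.

Finally, $0\le T\le\log^+X_{n,n}$, so $ET^4\le nE(\log^+X_1)^4=O(n)$. By (12) and the Cauchy–Schwarz inequality, the contribution of $\Omega_n^c$ is negligible. ∎

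### 2.5 *Exceptional exponents.*

The construction below gives low boundaries to exponents which have short descriptions. The link between description length and packing dimension is known in another setting; see Athreya, Hitchcock, Lutz and Mayordomo (2007).

**PROOF OF THEOREM 3.** The map $\alpha\mapsto r(\alpha)$ is locally bi-Lipschitz, so it preserves packing dimension. Since (R2) implies (R1), (ii) implies (i).

Assume (i), and let $0\le t<t'<1$. Choose $\varepsilon>0$ with $(1+\varepsilon)(t+\varepsilon)<t'$. Suppose that $d(\alpha)\le t$. Apply (9) to the Burr shape with exponent $\alpha$, taking $x_n=(t+\varepsilon)\ell$. By (5) and dominated convergence, the left side tends to one. So, for all large $n$, $r(\alpha)$ belongs to
$$R_n=\{r\in(0,1):\pi_n(J_n(r))\ge L^{-t'}\}.$$

Points more than $4\ell/L$ apart have disjoint intervals $J_n(r)$. As $\pi_n$ has mass one, $R_n$ is covered by at most $L^{t'}$ intervals of length $8\ell/L$. These lengths tend to zero, with consecutive ratios tending to one. Hence each set $\bigcap_{n\ge n_0}R_n$ has upper box dimension at most $t'$. These countably many sets cover $r(\{d\le t\})$. Letting $t'\downarrow t$ proves (iii), the case $t=1$ being trivial.

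Assume (iii). For each rational $t>0$, the set $r(\{d<t\})$ is a countable union of sets of packing dimension less than $t$. It is therefore covered by countably many subsets of $(0,1)$ of upper box dimension less than $t$. List all these subsets, for all rational $t$, as $S_1,S_2,\dots$. Put $\mathcal K_{n,0}=\mathcal K_n$ and
$$\mathcal K_{n,i}=\{k\in\mathcal K_n:\operatorname{dist}(L^{-1}\log k,S_i)\le4\ell/L\},\qquad i\ge1 .$$
Use the rule (4) with the boundary
$$h(k)=\ell^{1/2}+\min\{\log(2^i\,\#\mathcal K_{n,i}):i\ge0,\ k\in\mathcal K_{n,i}\}.$$
Then $\ell^{1/2}\le h\le\ell^{1/2}+\log(\ell L)$ and $\sum_ke^{-h(k)}\le2\exp(-\ell^{1/2})$. So (14) holds, and Lemma 7 gives (R2).

Let $F$ satisfy (F1), and take a rational $t\in(d(\alpha),d(\alpha)+\varepsilon)$. There is an $i$ such that $r(\alpha)\in S_i$ and $S_i$ has upper box dimension less than $t$. For large $n$, $\mathcal K_{n,i}$ contains all central grid points, and $\#\mathcal K_{n,i}=O(\ell^2L^{t''})$ for some $t''<t$. Hence $h^+\le t\ell$ eventually, and Lemma 6 gives (5). This proves (ii). ∎

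### 2.6 *Second-order regular variation.*

**PROOF OF THEOREM 5(i).** Take the stopping time $N$ of Theorem 2. By Lemma 6 and (7), $N/m_n(\ell)\to_P1$. Let $\check k$ be the largest power of two in $[q_n,N]$ with $W_{\check k}\le1$, or $\check k=N$ if there is none. Put $T=H(\check k)$.

Fix a large $M$. Below, $k$ and $k'$ denote powers of two, and $C$ does not depend on $M$.

For central $k\ge Mk_n$, (10) and (13) show that, on $\Omega_n$, $W_k\le1$ forces $\eta_k^2\ge I_n(k)/4$. Since $E\eta_k^2\le\frac12$, this has probability at most $2/I_n(k)\le Ck_n/k$. The sum over these $k$ is at most $C/M$.

For $k\in[k_n/M^2,k_n/M]$ we have $\zeta_k^2\le C/M$ on $\Omega_n$, so that $W_k>1$ forces $\eta_k^2>\frac34$. In this range $\beta_k\to\alpha$, and the weights $w_j$ of $\eta_k$ are bounded by $Ck^{-1/2}$. For $k\le k'$, with $w_j'$ the weights of $\eta_{k'}$,
$$\operatorname{Cov}(\eta_k^2,\eta_{k'}^2)=2\Big(\sum w_jw_j'\Big)^2+6\sum(w_jw_j')^2\le Ck/k'.$$
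So the average of the $\eta_k^2$ over this range has mean at most $\frac12$ and variance at most $C/\log M$. The probability that they all exceed $\frac34$ is at most $C/\log M$.

On $\Gamma_n$, $N$ is central and $N/k_n\to\infty$. It follows that
$$\limsup_nP\big(\check k\notin[k_n/M^2,Mk_n]\big)\le C/\log M .$$
This interval contains a bounded number of powers of two. At each of them $aH(k)-1=O_P(k_n^{-1/2})$, by Lemma 5 and $E\xi^2(k)\le1/k$. Letting $M\to\infty$ completes the proof. ∎

**PROOF OF THEOREM 5(ii).** Put $g(y)=y/\log y$. For $0\le z\le1$, let
$$A_z(s)=s^\alpha\exp\{zg(\log(1/s))\}$$
for $s$ below a small fixed $s_0$, and let $A_z(s)=A_z(s_0)$ otherwise. The formula $Q(1-s)=s^{-1}\exp\{-\int_0^sA_z(u)\,du/u\}$ defines a shape $G^{(z)}$ with exponent $\alpha$ and $e=A=A_z$.

Lemma 2, with $m=\lfloor k_n/L\rfloor$ and $\delta=L^{1/4}k_n^{-1/2}$, shows that Lemma 3 applies to each $G^{(z)}$.

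The quantity $y=\log(n/k_n(z))$ satisfies $L-(2\alpha+1)y+2zg(y)=\text{const}$. Hence $y\sim L/(2\alpha+1)$ uniformly in $z$, and
$$\frac{dy}{dz}=\frac{2g(y)}{2\alpha+1-2zg'(y)}\ge\frac L{C\ell}.$$
By Fubini's theorem,
$$\int_0^1\pi_n\big([\log k_n(z)-\ell,\log k_n(z)+\ell]\big)\,dz\le C\ell^2/L .$$
As in the proof of Theorem 1(ii), Lemma 3 now yields
$$\int_0^1\bar P_{G^{(z)}}(N\le m_n(t\ell))\,dz\to0,\qquad0<t<1 .$$
By Fatou's lemma, $F=G^{(z)}_\vartheta$ has the asserted property for almost every $(z,\vartheta)$ and all rational $t<1$. Monotonicity in $t$ extends this to all $t<1$. ∎

## REFERENCES

ATHREYA, K. B., HITCHCOCK, J. M., LUTZ, J. H. and MAYORDOMO, E. (2007). Effective strong dimension in algorithmic information and computational complexity. *SIAM J. Comput.* **37** 671–705.

BLANCHARD, G., HOFFMANN, M. and REISS, M. (2018). Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.* **12** 3204–3231.

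BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

BOUCHERON, S. and THOMAS, M. (2015). Tail index estimation, concentration and adaptivity. *Electron. J. Stat.* **9** 2751–2792.

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

CARPENTIER, A. and KIM, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* **25** 1133–1144.

CSÖRGŐ, S., DEHEUVELS, P. and MASON, D. (1985). Kernel estimates of the tail index of a distribution. *Ann. Statist.* **13** 1050–1077.

DANIELSSON, J., DE HAAN, L., PENG, L. and DE VRIES, C. G. (2001). Using a bootstrap method to choose the sample fraction in tail index estimation. *J. Multivariate Anal.* **76** 226–248.

DREES, H. (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.* **29** 266–294.

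DREES, H. and KAUFMANN, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. *Stochastic Process. Appl.* **75** 149–172.

FALCONER, K. (2003). *Fractal Geometry*, 2nd ed. Wiley, Chichester.

FARRELL, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* **35** 36–72.

GUILLOU, A. and HALL, P. (2001). A diagnostic for selecting the threshold in extreme value analysis. *J. Roy. Statist. Soc. Ser. B* **63** 293–305.

HALL, P. (1982). On some simple estimates of an exponent of regular variation. *J. Roy. Statist. Soc. Ser. B* **44** 37–42.

HALL, P. and WELSH, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12** 1079–1084.

HALL, P. and WELSH, A. H. (1985). Adaptive estimates of parameters of regular variation. *Ann. Statist.* **13** 331–341.

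HILL, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* **3** 1163–1174.

LEPSKII, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.
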